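# Balanced Vote Manipulation: A Short Proof of Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Tang, Procaccia and Boutilier showed that a coalition manipulating a $k$-approval election does best to spread its spare approvals evenly, when sincere votes follow impartial culture or impartial anonymous culture. We give a short, self-contained proof for all numbers of voters, manipulators and alternatives. One conditioning step and one telescoping sum handle both cultures together. The same two steps also yield their theorem on the Borda rule with three alternatives, including its divisibility conditions.

## 1 INTRODUCTION

A coalition that wants a particular alternative to win seldom knows how everyone else will vote. Lu et al. [4] model this as *Bayesian manipulation*: the coalition has a distribution over sincere votes and maximizes the probability that its favorite wins. Their main theorem says that for $k$-approval, under impartial culture (IC) and impartial anonymous culture (IAC), it is optimal to approve the favorite and divide the remaining approvals as evenly as possible among its rivals.

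Symmetry suggests this answer but does not prove it. There are two obstacles: the scores of different alternatives are dependent, and under IAC so are the votes themselves.

We remove both by revealing the sincere votes *up to exchanging two rivals*. After that, only the score difference of those two rivals is uncertain, and under either culture it is a sum of independent, centered uniform variables. The favorite beats both rivals when this sum falls in a certain interval, and balancing moves the interval toward the center. A telescoping sum shows that this cannot hurt. The argument needs no formula for the score distribution, no map between sets of profiles, and no outside theorem.

## 2 BACKGROUND

We fix notation and then describe the closest earlier work.

### 2.1 VOTING RULES AND RANKING MODELS

Each voter ranks a set $A$ of $m$ alternatives. A *positional scoring rule* with vector $\alpha_1\ge\dots\ge\alpha_m$ awards $\alpha_j$ points for each appearance in position $j$, and the highest total wins. For *$k$-approval*, the first $k$ entries are $1$ and the others are $0$. For *Borda* with three alternatives, $\alpha=(2,1,0)$.

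Under IC, rankings are independent and uniform. Under IAC, the *voting situation*, which lists how many voters hold each ranking, is uniform over all such lists with the given total.

### 2.2 MANIPULATION AND MAJORIZATION

Theorems 1 and 2 below are due to Lu et al. [4], who call the proofs nontrivial and defer them to the appendix of a longer version. We know of no other proofs. We have not been able to consult that appendix, so we cannot offer a line-by-line comparison or exclude overlap with it. Guo, Hu and Zhang [2] also study how a coalition can distribute points, using majorization, but with the sincere scores known.

Our tools have classical sources. Equalizing a vector by unit transfers is the basic device of majorization [3]. Marshall and Olkin [5] showed that, for a random vector with Schur-concave density, a more even shift increases the probability of a set with Schur-concave indicator. They also showed that convolution preserves Schur-concavity, and the IC case of Theorem 1 is a discrete relative of these results. Lemma 4 is a discrete case of the fact that convolution preserves symmetric unimodality (Wintner [7]; see also Anderson [1] and Stanley [6]). The step specific to voting is Lemma 3, which lets this one-dimensional fact cover IAC along with IC.

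## 3 OPTIMALITY OF BALANCED MANIPULATION

We state the model and both theorems, prove the main theorem in Sec. 3.2, and turn to Borda in Sec. 3.3.

### 3.1 THE MODEL

There are $n$ sincere voters and $c$ manipulators, who want $d\in A$ to win. The other alternatives are *rivals*. A *strategy* is a choice of $c$ rankings. Write $s_a$ for the random score that $a$ gets from the sincere voters, and $x_a$ for the score it gets from the strategy. As in [4], ties go against $d$, so $d$ wins iff $s_a+x_a<s_d+x_d$ for every rival $a$. A strategy is *optimal* if it maximizes the probability of this event.

Moving $d$ to the top of a ballot neither lowers its score nor raises that of a rival. We therefore consider only strategies in which every manipulator ranks $d$ first. Such a strategy is *balanced* if $|x_a-x_b|\le1$ for all rivals $a,b$, and *near-balanced* if $|x_a-x_b|\le2$ for all rivals $a,b$.

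**Theorem 1.** *For $k$-approval, under either IC or IAC, every balanced strategy is optimal.*

**Theorem 2.** *For Borda with three alternatives and $c$ even, under either IC or IAC, some balanced or near-balanced strategy is optimal. A balanced strategy is optimal if (i) $n$ is even and $4\mid c+2$, or (ii) $n$ is odd and $4\mid c$.*

### 3.2 THE $k$-APPROVAL RULE

Fix two rivals $a,b$, and put
$$D=s_a-s_b,\qquad g=x_a-x_b,\qquad h=2(s_d+x_d)-(s_a+s_b)-(x_a+x_b).$$
Since $2\max(u,v)=u+v+|u-v|$,
$$d\text{ beats both }a\text{ and }b\iff |g+D|<h. \tag{1}$$

Pair each ranking with its *twin*, obtained by exchanging $a$ and $b$. Under IC, reveal the twin pair of each sincere voter, and call each voter a *block*. Under IAC, reveal the number of sincere voters in each twin pair, and call the voters of each pair a block. In both cases we call the revealed information the *pattern*. The *weight* of a block is $|\alpha_p-\alpha_q|$, where $p,q$ are the positions of $a,b$ in its rankings.

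Let $U_\ell$ denote a uniform variable on $\{-\ell,-\ell+2,\dots,\ell\}$.

**Lemma 3.** *The pattern determines $s_a+s_b$ and the sincere score of every alternative other than $a,b$. Given the pattern, $D=\sum_i w_iU_{\ell_i}$ with independent summands, where block $i$ has size $\ell_i$ and weight $w_i$.*

*Proof.* Twins give the same total to $a$ and $b$, and the same score to every other alternative. If $j_i$ voters of block $i$ rank $a$ above $b$, then $D=\sum_i w_i(2j_i-\ell_i)$. The profiles (IC) or voting situations (IAC) with the given pattern are equally likely, and they correspond one-to-one to the points $(j_i)$ of the box $\prod_i\{0,\dots,\ell_i\}$. So the $j_i$ are independent and uniform. □

Call $f:\mathbb Z\to\mathbb R$ *peaked* if $f(-t)=f(t)\ge f(t+2)$ for all $t\ge0$. The indicator of $|t|<h$ is an example. Call a finite sum of independent variables $U_{\ell_i}$ a *uniform sum*.

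**Lemma 4.** *If $f$ is peaked and $X$ is a uniform sum, then $t\mapsto\mathbb E f(t+X)$ is peaked.*

*Proof.* Adding the summands one at a time, we may assume $X=U_\ell$. The new function is even because $U_\ell$ is symmetric. Cancelling common terms gives
$$\mathbb E f(t+U_\ell)-\mathbb E f(t+2+U_\ell)=\frac{f(t-\ell)-f(t+\ell+2)}{\ell+1}. \tag{2}$$
For $t\ge0$ this is nonnegative, since $|t-\ell|$ is smaller than $t+\ell+2$ and has the same parity. □

*Proof of Thm. 1.* Suppose a strategy has $g=x_a-x_b\ge2$ for some rivals $a,b$. Then some manipulator approves $a$ but not $b$. Exchange them on that ballot. This replaces $g$ by $g-2\ge0$, and changes neither $h$ nor the score of any other alternative.

Condition on the pattern. By Lemma 3, this fixes $h$ and decides whether $d$ beats the rivals other than $a,b$. Every weight is $0$ or $1$, so $D$ is a uniform sum, and Lemma 4 gives
$$\Pr(|g-2+D|<h)\ \ge\ \Pr(|g+D|<h).$$
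By Eq. (1) and averaging over patterns, the exchange does not decrease the probability that $d$ wins.

Each exchange decreases $\sum_{e\in A}x_e^2$, so from any strategy we reach a balanced one that is at least as good. All balanced strategies have the same scores up to renaming rivals, and IC and IAC are invariant under renaming. Hence all of them are optimal. □

### 3.3 THE BORDA RULE

Borda has blocks of weight $2$ as well as weight $1$. Intuitively, these move $D$ in steps of four, which accounts for the divisibility conditions.

*Proof of Thm. 2.* Let $A=\{a,b,d\}$. We have $x_d=2c$ and $x_a+x_b=c$, so the scores of a strategy are determined by the even number $g$. By symmetry we may take $g\in\{0,2,\dots,c\}$, and all these values are attainable.

Condition on the pattern, and let $n_p$ sincere voters rank $d$ in position $p$. Then $s_d=n+n_1-n_3$ and $s_a+s_b=3n-s_d$, so
$$h=3(n_1-n_3+c).$$
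Blocks with $d$ first or last have weight $1$, and blocks with $d$ second have weight $2$. Thus $D=Y+2Z$ for independent uniform sums $Y,Z$, with $Z\equiv n_2\pmod 2$. By Eq. (1), $d$ wins with conditional probability
$$W(g)=\Pr(|g+Y+2Z|<h).$$

By Lemma 4, $t\mapsto\Pr(|t+Y|<h)$ is peaked, and hence so is $f(j)=\Pr(|2j+Y|<h)$. By Lemma 4 again, $j\mapsto W(2j)=\mathbb E f(j+Z)$ is peaked. So, whatever the pattern, reducing $g$ modulo $4$ does not decrease $W$. This proves that $g=0$ or $g=2$ is optimal.

Now assume (i) or (ii), that is, $c\equiv2n+2\pmod4$. It suffices to show $W(0)\ge W(2)$ for every pattern.

*Case 1: some block of weight $1$ has odd size.* For independent summands,
$$U_1+2U_j\ \text{ has the law of }\ U_{2j+1}. \tag{3}$$
Applying this to the odd block, $D$ has the law of $Y'+U_1+2Z'$, where the three terms are independent and $Y',Z'$ are uniform sums. The mass function $\mu$ of $Z'$ is peaked, by Lemma 4 applied to the indicator of $\{0\}$. So $Z'$ is a mixture of the $U_j$, $j\ge0$, with probabilities $(j+1)(\mu(j)-\mu(j+2))$. By Eq. (3), $D$ is a mixture of the uniform sums $Y'+U_{2j+1}$, and Lemma 4 gives $W(0)\ge W(2)$.

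*Case 2: every block of weight $1$ has even size.* Then $n_1,n_3$ are even and $Y=U_{n_1}+U_{n_3}$ (under IC, $n_1=n_3=0$). Let $\varphi(t)=\Pr(|t+2Z|<h)$ and $G(t)=\mathbb E\varphi(t+U_{n_3})$, both even functions. The identity in Eq. (2) holds for any function, and using it twice gives
$$W(0)-W(2)=\frac{G(n_1)-G(n_1+2)}{n_1+1}=\frac{\varphi(n_1-n_3)-\varphi(n_1+n_3+2)}{(n_1+1)(n_3+1)}.$$
It remains to check that
$$\varphi(n_1-n_3)\ \ge\ \varphi(n_1+n_3)\ \ge\ \varphi(n_1+n_3+2).$$
The first inequality holds because $j\mapsto\varphi(2j)$ is peaked, by Lemma 4, and the even numbers $n_1\pm n_3$ are congruent modulo $4$. For the second, let $T=n_1+n_3+2+2Z$. Since $n_1,n_3,c$ are even and $Z\equiv n_2\equiv n\pmod2$,
$$|T|\equiv T\equiv n_1+n_3+c\equiv h\pmod4.$$
So $|T|<h$ implies $|T|\le h-4$, and therefore $|T-2|<h$, as required. □

## 4 CONCLUDING REMARKS

The optimality of balanced manipulation rests on one property that IC and IAC share: once votes are known up to exchanging two rivals, what remains is a uniform point in a box. For $k$-approval, the proof shows that every single step toward balance weakly helps the coalition. It also applies when ties favor $d$, with $\le h$ in place of $<h$.

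For a general scoring rule, Lemma 3 still holds, but unequal weights can leave gaps in the conditional distribution of $D$. Controlling those gaps for Borda with four or more alternatives is a natural next problem.

## References

[1] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

[2] Q. Guo, Y. Hu, and R. Zhang. The geometry of coalition power: Majorization, lattices, and displacement in multiwinner elections. arXiv:2601.16723, 2026.

[3] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 2nd edition, 1952.

[4] T. Lu, P. Tang, A. D. Procaccia, and C. Boutilier. Bayesian vote manipulation: Optimal strategies and impact on welfare. In *Proc. UAI*, 2012. arXiv:1210.4895.

[5] A. W. Marshall and I. Olkin. Majorization in multivariate distributions. *Ann. Statist.*, 2(6):1189–1200, 1974.

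[6] R. P. Stanley. Log-concave and unimodal sequences in algebra, combinatorics, and geometry. *Ann. New York Acad. Sci.*, 576:500–535, 1989.

[7] A. Wintner. *Asymptotic Distributions and Infinite Convolutions*. Edwards Brothers, 1938.
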